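\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\begin{document}

\title[The Three-Step Jacobi Method]{A Short Analysis of the Three-Step Jacobi Method for Dual Quaternion Hermitian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The three-step Jacobi method of Chen and Zhang computes the eigenvalues of a dual quaternion Hermitian matrix, including those that share a standard part. We give short proofs of their termination and approximation theorems, in exact arithmetic and with equal or smaller constants. Two conditions that the original proof uses tacitly are made explicit: the thresholds must reach the tolerance $\eta$, and the method must not group distinct eigenvalues of the standard part together. The second holds if these eigenvalues differ by more than $2\sqrt{2n(n-1)}\,\eta$, where $n$ is the order of the matrix. Examples show that the original bounds can fail without either condition. Under the same gap condition, the argument also bounds the eigenvalue errors when the standard part has multiple eigenvalues.
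\end{abstract}

\maketitle

\section{Introduction}

Eigenvalues of dual quaternion Hermitian matrices arise in multi-agent formation control \cite{QWL} and in simultaneous localization and mapping \cite{CQ}. Such a matrix has the form $\hat Q=A+B\varepsilon$, where $A$ and $B$ are quaternion Hermitian matrices and $\varepsilon^2=0$. Qi and Luo \cite{QL} showed that it is unitarily similar to a diagonal matrix of dual numbers. They diagonalize $A$, remove the entries of $B$ that link different eigenspaces of $A$, and diagonalize the remaining blocks of $B$.

Numerical methods for this problem include the power method \cite{CQ}, the Rayleigh quotient iteration \cite{DWD} and Jacobi methods \cite{CZ,DLW}. The three-step Jacobi method of Chen and Zhang \cite{CZ} carries out the three operations above approximately, with a tolerance $\eta$. Their main theorem \cite[Theorem 3.6]{CZ} bounds the number of iterations and the entries of the output. From it they derive an eigenvalue error bound when the eigenvalues of $A$ are simple and well separated \cite[Theorem 3.10]{CZ}. They later proposed a different algorithm based on dual complex adjoint matrices \cite{CZ2}. Gutin \cite{G} treats the decomposition in a general algebraic setting, and observes that a Jacobi iteration does not know in advance which eigenvalues of $A$ coincide. We know of no proof of the two theorems other than the original one.

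This paper gives shorter proofs of both. There are three simplifications.
\begin{itemize}
\item[(i)] For the second step, \cite{CZ} first bounds all pivots and then sums their effects on three families of entries. We follow a single scalar through the step. The resulting inequality (Lemma \ref{sweep}) covers all entries and can be iterated.
\item[(ii)] One application of Weyl's inequality (Lemma \ref{weyl}) identifies the blocks and controls the standard part to the end of the computation. The dual-valued Frobenius norm and the dual Hoffman--Wielandt inequality are not needed.
\item[(iii)] For the eigenvalue errors, a comparison of two Rayleigh quotients replaces the entrywise perturbation analysis of the eigenvector matrix. It also applies to multiple eigenvalues, provided that the distinct ones are separated.
\end{itemize}

The statement of \cite[Theorem 3.6]{CZ} needs two corrections, both of which its proof takes for granted. The threshold loops must continue until the threshold is at most $\eta$, and the groups of indices formed by the method must be those of equal eigenvalues of $A$ (Assumption \ref{sep}). With either one omitted the theorem is false. With both, we recover all of its conclusions. The hypotheses of \cite[Theorem 3.10]{CZ} already imply Assumption \ref{sep}.

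Several ingredients are borrowed. The threshold strategy goes back to Pope and Tompkins \cite{PT}, and we count its rotations as in \cite{CZ}. The estimate for a single elimination and the use of the block structure of the third step also come from \cite{CZ}. Lemma \ref{weyl} uses Mirsky's bound on the spread of a matrix \cite{Mi}. The argument in (iii) contains an elementary case of the Davis--Kahan $\sin\Theta$ theorem \cite{DK}, and is in the spirit of quadratic residual bounds \cite{Ma}. All these ingredients are proved where they are used.

Section \ref{prelim} fixes the notation. Section \ref{main} describes the method and contains the proofs. Section \ref{examples} gives the two counterexamples, and Section \ref{final} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Quaternion matrices}
Let $\mathbb Q$ denote the quaternions and let $n\ge2$. We regard $\mathbb Q^n$ as a right vector space, with Euclidean norm $\|\cdot\|$ and standard basis $e_1,\dots,e_n$. The largest modulus of an entry, the operator norm and the Frobenius norm of a quaternion matrix satisfy
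\[
\mx{Y}\le\|Y\|_2\le\|Y\|_F,
\]
and the last two are unitarily invariant.

A Hermitian matrix $H\in\mathbb Q^{n\times n}$ has an orthonormal eigenbasis with real eigenvalues $\lambda_1(H)\ge\dots\ge\lambda_n(H)$; see \cite{Z}. Put $R_H(x)=x^*Hx/\|x\|^2$. Then $\|H\|_2=\max_{x\neq0}|R_H(x)|$, and the usual dimension count gives the minimax principle
\begin{equation}\label{minimax}
\lambda_k(H)=\max_{\dim\mathcal S=k}\ \min_{0\ne x\in\mathcal S}R_H(x).
\end{equation}
For Hermitian $E$, this yields Weyl's inequality
\begin{equation}\label{W}
\lambda_n(E)\le\lambda_k(H+E)-\lambda_k(H)\le\lambda_1(E).
\end{equation}

\subsection{Dual quaternion matrices}
A dual quaternion matrix is an expression $\hat Q=A+B\varepsilon$, where the {\bf standard part} $A$ and the {\bf dual part} $B$ are quaternion matrices, $\varepsilon$ commutes with quaternions, and $\varepsilon^2=0$. Hermitian and unitary matrices are defined through $\hat Q^*=A^*+B^*\varepsilon$. For real $\lambda$ and $\mu$, the dual number $\lambda+\mu\varepsilon$ is an {\bf eigenvalue} of $\hat Q$ if $\hat Q\hat x=\hat x(\lambda+\mu\varepsilon)$ for some vector $\hat x$ with nonzero standard part.

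The following description is needed only for Theorem \ref{accuracy}.

\begin{proposition}[{\cite[Theorem 4.1 and its proof]{QL}}]\label{spec}
The eigenvalues of a Hermitian matrix $A+B\varepsilon$, counted with multiplicity, are invariant under unitary similarity. They are the numbers $\lambda+\mu\varepsilon$, where $\lambda$ runs over the distinct eigenvalues of $A$ and $\mu$ over the eigenvalues of $V_\lambda^*BV_\lambda$. Here the columns of $V_\lambda$ are an orthonormal basis of the $\lambda$-eigenspace of $A$.
\end{proposition}

\section{The Three-Step Jacobi Eigenvalue Algorithm}\label{main}

Fix $\eta>0$ and $\rho\in(0,1)$, and put
\[
\gamma=\sqrt{2n(n-1)}\,\eta,\qquad K(\delta)=\lceil\log_\rho(\eta/\delta)\rceil\quad(\delta\ge\eta).
\]
Arithmetic is exact, and pivots may be chosen in any order.

\subsection{Threshold loops and sweeps}
The method is built from two procedures. The first is the classical one.

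\begin{definition}\label{loopdef}
A {\bf rotation} of a quaternion Hermitian matrix $H$ at $(k,l)$, $k\neq l$, replaces $H$ by $L^*HL$. Here $L$ is unitary, differs from the identity only in its principal submatrix on $\{k,l\}$, and satisfies $(L^*HL)_{kl}=0$.

Given a set of admissible pairs and $\delta\ge\eta$, the {\bf threshold loop} takes $\tau=\delta,\delta\rho,\dots,\delta\rho^{K(\delta)}$ in turn. For each $\tau$ it rotates at admissible pairs $k\ne l$ with $|H_{kl}|\ge\tau$ until none is left.
\end{definition}

Rotations exist by the spectral theorem; a formula is given in \cite[Proposition 3.1]{CZ}. The last threshold is at most $\eta$, so on exit all admissible off-diagonal entries have modulus less than $\eta$.

\begin{lemma}\label{loop}
Suppose that the admissible pairs are those lying in a common class of a partition of $\{1,\dots,n\}$. Let $g$ be the number of ordered admissible pairs $k\ne l$, and let $N(H)$ be the sum of $|H_{kl}|^2$ over them. Then the threshold loop makes at most
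\[
\frac{N(H)}{2\delta^2}+\frac{gK(\delta)}{2\rho^2}
\]
rotations.
\end{lemma}

\begin{proof}
A rotation at $(k,l)$ preserves the Frobenius norms of the diagonal blocks and of the submatrix on $\{k,l\}$, and it fixes the other diagonal entries. Hence it lowers $N$ by $2|H_{kl}|^2\ge2\tau^2$. This gives the first term for $\tau=\delta$. Each later threshold starts with $N\le g(\tau/\rho)^2$, and so takes at most $g/(2\rho^2)$ rotations.
\end{proof}

The second procedure acts on a Hermitian matrix $(D+E)+Y\varepsilon$, where $D=\diag(d_1,\dots,d_n)$ is real and $\mx E\le\eta$. Call $(k,l)$ {\bf near} if $|d_k-d_l|\le\gamma$, and {\bf far} otherwise. Split the entries of $Y$ accordingly as $Y=Y_{\rm near}+Y_{\rm far}$; the diagonal belongs to $Y_{\rm near}$.

\begin{definition}
For a far pair $(k,l)$, let $X$ have the entries $X_{kl}=Y_{kl}/(d_l-d_k)$ and $X_{lk}=-(X_{kl})^*$, and zeros elsewhere. The {\bf elimination} at $(k,l)$ is the similarity by the unitary matrix $I+X\varepsilon$. It fixes the standard part and replaces $Y$ by
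\begin{equation}\label{update}
Y+(DX-XD)+(EX-XE).
\end{equation}
A {\bf sweep} performs one elimination at each far pair $k<l$, always using the current dual part.
\end{definition}

Let the following sum and product run over the far pairs $k<l$:
\begin{equation}\label{const}
r_{kl}=\frac2{|d_k-d_l|},\qquad \alpha=\sum r_{kl},\qquad
\beta=\prod(1+r_{kl}\eta),\qquad\theta=\beta-1.
\end{equation}
The constants $\alpha$ and $\beta$ are those of \cite{CZ}. Telescoping the product shows that $\theta\le\alpha\beta\eta$.

\begin{lemma}\label{sweep}
If a sweep takes the dual part $Y$ to $Y'$, then
\[
\mx{Y'-Y_{\rm near}}\le\theta\mx{Y_{\rm far}}.
\]
\end{lemma}

\begin{proof}
Put $m=\mx{Y_{\rm far}}$. During the sweep write the current dual part as $C+F$, where $C$ is the original $Y$ with the pairs already visited set to zero. Let
\[
w=m+\mx F .
\]
Initially $w=m$, and the next pivot always has modulus at most $w$.

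In \eqref{update}, the term $DX-XD$ erases the pivot pair from both $C$ and $F$ and changes nothing else. The term $EX-XE$ is added to $F$. Since $X$ has at most one nonzero entry in each row and column,
\[
\mx{EX-XE}\le2\eta\mx X\le r_{kl}\eta w .
\]
Thus $w$ grows by a factor of at most $1+r_{kl}\eta$. At the end $C=Y_{\rm near}$ and $w\le\beta m$, that is, $\mx F\le\theta m$.
\end{proof}

\subsection{Termination of the method}
Algorithm \ref{alg} is \cite[Algorithm 3]{CZ}, with the loops ending as in Definition \ref{loopdef}; see Section \ref{lastthreshold}. The basic version has $S=1$, and repeated sweeps are introduced in \cite[Remark 3.7]{CZ}. An {\bf iteration} is one rotation or one elimination.

\begin{algorithm}[ht]
\caption{Three-step Jacobi method of Chen and Zhang}\label{alg}
\begin{algorithmic}
\REQUIRE Hermitian $\hat Q=A+B\varepsilon$; $\delta,\delta_1\ge\eta>0$; $\rho\in(0,1)$; an integer $S\ge0$.
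\STATE {\bf STEP 1:} Run the threshold loop from $\delta$ on the standard part, with all pairs admissible. Apply each similarity to both parts. Call the result $A_1+B_1\varepsilon$, and write $A_1=D+E$, where $D$ is the diagonal of $A_1$.
\STATE {\bf STEP 2:} Perform $S$ sweeps. Call the result $A_1+B_2\varepsilon$.
\STATE {\bf STEP 3:} Run the threshold loop from $\delta_1$ on the dual part, with the near pairs of $D$ admissible. Apply each similarity to both parts.
\ENSURE The resulting matrix $A_3+B_3\varepsilon$.
\end{algorithmic}
\end{algorithm}

For the analysis, relabel the indices so that $d_1\ge\dots\ge d_n$. Put $\lambda_i=\lambda_i(A)=\lambda_i(A_1)$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$.

\begin{lemma}\label{weyl}
For all $i$ and $j$,
\[
|\lambda_i-d_i|\le\gamma/\sqrt2,\qquad
|(\lambda_i-\lambda_j)-(d_i-d_j)|\le\gamma,\qquad
\|A_1-\Lambda\|_2\le\gamma .
\]
\end{lemma}

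\begin{proof}
Since $\lambda_1(E)^2+\lambda_n(E)^2\le\|E\|_F^2\le\gamma^2/2$, the interval $[\lambda_n(E),\lambda_1(E)]$ lies in $[-\gamma/\sqrt2,\gamma/\sqrt2]$ and has length at most $\gamma$. By \eqref{W} it contains every $\lambda_i-d_i$, which gives the first two bounds. It therefore contains all Rayleigh quotients of $\Lambda-D$, as well as those of $E$. The third bound follows from $A_1-\Lambda=E-(\Lambda-D)$.
\end{proof}

In particular, $(i,j)$ is near whenever $\lambda_i=\lambda_j$. The converse is used in \cite{CZ} when the transformation of STEP 3 is taken to be block diagonal, with the multiplicities as block sizes. We state it explicitly.

\begin{assumption}\label{sep}
If $(i,j)$ is near, then $\lambda_i=\lambda_j$.
\end{assumption}

By Lemma \ref{weyl}, this holds if distinct eigenvalues of $A$ differ by more than $2\gamma$. Hence it holds for any given $\hat Q$ once $\eta$ is small enough.

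Let $t_1,\dots,t_p$ be the multiplicities of the distinct eigenvalues of $A$. With the convention $\theta^0=1$, put
\[
h_1=\max_it_i,\qquad h_2=\sum_it_i^2,\qquad b=\|B\|_F,\qquad\kappa=\sum_{s=0}^S\theta^s .
\]

\begin{theorem}\label{term}
Under Assumption \ref{sep}, Algorithm \ref{alg} stops after at most
\[
T=\frac{\|A\|_F^2}{2\delta^2}+\frac{n^2}2\Bigl(S+\frac{K(\delta)}{\rho^2}\Bigr)
+\frac{h_2-n}2\Bigl(\frac{\kappa^2b^2}{\delta_1^2}+\frac{K(\delta_1)}{\rho^2}\Bigr)
\]
iterations. Its output satisfies $\|A_3-\Lambda\|_2\le\gamma$ and
\begin{equation}\label{out}
\max_{i\ne j}|(B_3)_{ij}|\le\max\{\eta,\,h_1\theta^Sb\},\qquad
\max_i|(B_3)_{ii}|\le h_1\kappa b .
\end{equation}
\end{theorem}

\begin{proof}
We have $\mx{B_1}\le\|B_1\|_F=b$. By Lemma \ref{sweep} and induction, the $s$th sweep leaves far entries of modulus at most $\theta^sb$, and changes each near entry by at most $\theta^sb$. Hence
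\begin{equation}\label{B2}
\mx{(B_2)_{\rm far}}\le\theta^Sb,\qquad\mx{B_2}\le\kappa b .
\end{equation}

Partition the indices by the value of $\lambda_i$. The near pairs are exactly the pairs within a class. So Lemma \ref{loop} applies to STEP 3, with $g=h_2-n$ and $N\le g\kappa^2b^2$. It applies to STEP 1 with $g\le n^2$ and $N\le\|A\|_F^2$. STEP 2 makes at most $Sn^2/2$ eliminations. These three counts add up to at most $T$.

The product $U$ of the rotations of STEP 3 is block diagonal, so it commutes with $\Lambda$. Thus $A_3-\Lambda=U^*(A_1-\Lambda)U$ has operator norm at most $\gamma$. Also, each block of $B_3=U^*B_2U$ has the same Frobenius norm as the corresponding block of $B_2$, which has at most $h_1^2$ entries. So \eqref{B2} holds for $B_3$ with an extra factor $h_1$. Finally, STEP 3 leaves the near off-diagonal entries below $\eta$. This proves \eqref{out}.
\end{proof}

\begin{remark}\label{compare}
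Take $S=1$. Since $\gamma<3n\eta$ and $\theta\le\alpha\beta\eta$, Theorem \ref{term} gives, for $i\ne j$,
\begin{equation}\label{CZbounds}
\begin{gathered}
|(A_3)_{ij}|\le3n\eta,\qquad|(B_3)_{ij}|\le\max\{1,h_1\alpha\beta b\}\,\eta,\\
|(B_3)_{ii}|\le h_1(1+\alpha\beta\eta)b .
\end{gathered}
\end{equation}
These are the bounds of \cite[Theorem 3.6]{CZ}. The iteration count there is our $T$ with $h_2-n$ enlarged to $h_2$ and $\kappa$ enlarged to $1+\alpha\beta\eta$. General $S$ gives \cite[Remark 3.7]{CZ} in the same way. If $h_1=1$, then STEP 3 is empty, so $A_3=A_1$ has off-diagonal entries below $\eta$.
\end{remark}

The parameters chosen in \cite[Corollaries 3.8 and 3.9]{CZ} make the constants explicit.

\begin{corollary}\label{explicit}
Let $\eta\le\delta=\delta_1=1$ and $\rho^2=1/10$, and let $S$ be the least nonnegative integer with $10^{-S}b\le n\eta$. If distinct eigenvalues of $A$ differ by at least $12n^2\eta$, then $\theta^Sb\le n\eta$, $\kappa\le10/9$, and Algorithm \ref{alg} makes at most
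\[
\tfrac12\|A\|_F^2+(h_2-n)b^2+\tfrac12n^2S+10(n^2+h_2-n)\lceil\log_{10}(1/\eta)\rceil
\]
iterations.
\end{corollary}

\begin{proof}
Assumption \ref{sep} holds because $12n^2\eta>2\gamma$. By Lemma \ref{weyl}, a far pair has $|d_k-d_l|\ge12n^2\eta-\gamma\ge12n(n-1)\eta$. Hence $\alpha\eta\le1/12$ and $\theta\le\alpha\beta\eta\le e^{1/12}/12<1/10$. This bounds $\theta^Sb$ and $\kappa$. Now substitute $K(1)\le2\lceil\log_{10}(1/\eta)\rceil$ into $T$.
\end{proof}

\subsection{Approximation of the eigenvalues}
It remains to compare the diagonal of the output with the eigenvalues of $\hat Q$. Multiple eigenvalues of $A$ are allowed.

\begin{theorem}\label{accuracy}
Suppose that distinct eigenvalues of $A$ differ by at least $c>2\gamma$. Then the eigenvalues of $\hat Q$ can be numbered $\lambda_i+\mu_i\varepsilon$, $1\le i\le n$, so that $|\lambda_i-(A_3)_{ii}|\le\gamma$ and
\[
|\mu_i-(B_3)_{ii}|\le\sqrt{h_1(h_1-1)}\,\eta+\Delta,\qquad
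\Delta=4h_1n\theta^Sb\,\frac\eta c+8h_1n^2\kappa b\,\frac{\eta^2}{c^2}.
\]
\end{theorem}

\begin{proof}
The first bound follows from Theorem \ref{term}. Fix an eigenvalue $\lambda$ of $A_1$, with eigenspace $\mathcal V$ and orthogonal projector $P$, and let $\Gamma=\{i:\lambda_i=\lambda\}$. For $i\in\Gamma$, Lemma \ref{weyl} shows that the other eigenvalues of $A_1$ are at distance at least $c/2$ from $d_i$. Hence
\[
\tfrac c2\|(I-P)e_i\|\le\|(A_1-d_iI)e_i\|=\|Ee_i\|\le\sqrt{n-1}\,\eta .
\]
Split a unit vector $v\in\mathcal V$ as $x+y$, with $x$ supported on $\Gamma$ and $y$ on its complement. Since $v_j=(Pe_j)^*v$ and $\sum_j\|Pe_j\|^2=\dim\mathcal V=|\Gamma|$,
\[
\|y\|^2\le\sum_{j\notin\Gamma}\|Pe_j\|^2=\sum_{i\in\Gamma}\|(I-P)e_i\|^2
\le\frac{4h_1(n-1)\eta^2}{c^2}<1 .
\]
So restriction to $\Gamma$ is injective on $\mathcal V$, and is therefore a linear bijection onto $\mathbb Q^\Gamma$.

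By \eqref{B2}, $\|B_2\|_2\le n\kappa b$, and the submatrix of $B_2$ with rows in $\Gamma$ and columns outside $\Gamma$ has Frobenius norm at most $\sqrt{h_1(n-1)}\,\theta^Sb$. Therefore
\[
|R_{B_2}(v)-R_{B_2}(x)|
=\bigl|2\operatorname{Re}(x^*B_2y)+y^*B_2y-\|y\|^2R_{B_2}(x)\bigr|\le\Delta .
\]
Apply \eqref{minimax} to $R_{B_2}$ on $\mathcal V$ and on $\mathbb Q^\Gamma$. On $\mathcal V$ it gives the dual parts of the eigenvalues of $\hat Q$ with standard part $\lambda$, by Proposition \ref{spec}. On $\mathbb Q^\Gamma$ it gives the eigenvalues of the block $(B_2)_{\Gamma\Gamma}$. The two ordered lists thus differ termwise by at most $\Delta$.

That block is unitarily similar to $(B_3)_{\Gamma\Gamma}$, whose off-diagonal part has norm at most $\sqrt{h_1(h_1-1)}\,\eta$. Inequality \eqref{W} completes the proof.
\end{proof}

The next statement contains \cite[Theorem 3.10]{CZ}, where the bound for the dual parts is the larger number $\eta+b\eta^\nu/n^2$.

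\begin{corollary}\label{simple}
Choose the parameters as in Corollary \ref{explicit}. Suppose that $|\lambda_i-\lambda_j|\ge12n^2\eta^{1-\nu}$ for all $i\ne j$, where $0<\nu<1$. Then Algorithm \ref{alg} stops after at most
\[
\tfrac12\|A\|_F^2+\tfrac12n^2S+10n^2\lceil\log_{10}(1/\eta)\rceil
\]
iterations, and for every $i$,
\[
|\lambda_i-(A_3)_{ii}|\le\sqrt{n(n-1)}\,\eta,\qquad
|\mu_i-(B_3)_{ii}|\le\frac{\eta^{1+\nu}}3+\frac{b\,\eta^{2\nu}}{16n^2}.
\]
\end{corollary}

\begin{proof}
Corollary \ref{explicit} applies with $h_1=1$ and $h_2=n$, and gives the count. Since $(A_3)_{ii}=d_i$, the first bound is in Lemma \ref{weyl}. For the second, put $\eta/c=\eta^\nu/(12n^2)$, $\theta^Sb\le n\eta$ and $\kappa\le10/9$ in Theorem \ref{accuracy}.
\end{proof}

\section{Examples}\label{examples}

We show that neither correction to \cite[Theorem 3.6]{CZ} can be omitted. Both examples are real and have $S=1$.

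\subsection{On Assumption \ref{sep}}
Let $n=3$ and $\eta=\delta=\delta_1=1$, so that $\gamma=\sqrt{12}$. Take
\[
A=\diag(2\gamma,\gamma,0),\qquad
B=\begin{bmatrix}-1&2&0\\2&2&2\\0&2&0\end{bmatrix}.
\]
The only far pair is $(1,3)$, and STEPS 1 and 2 change nothing. Let STEP 3 start at $(1,2)$, with the rotation of \cite[Proposition 3.1]{CZ} that puts the larger eigenvalue first. Its $2\times2$ block and the new dual part are
\[
\frac1{\sqrt5}\begin{bmatrix}-1&-2\\-2&1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}3&0&-4/\sqrt5\\0&-2&2/\sqrt5\\-4/\sqrt5&2/\sqrt5&0\end{bmatrix}.
\]
The entries at $(1,2)$ and $(2,3)$ are now below $1$, so the algorithm stops with $|(B_3)_{13}|=4/\sqrt5>1.78$. Here $h_1=1$, $\alpha=1/\sqrt{12}$, $\beta=1+\alpha$ and $b=\sqrt{21}$. The second bound in \eqref{CZbounds} is thus less than $1.71$, and it fails. Scaling $A$, $B$, $\delta$, $\delta_1$ and $\eta$ together gives such an example for every tolerance.

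\subsection{On the last threshold}\label{lastthreshold}
The loops printed in \cite[Algorithm 3]{CZ} use only thresholds $\tau\ge\eta$. Take
\[
A=\begin{bmatrix}0&1/2\\1/2&0\end{bmatrix},\qquad B=0,\qquad
\delta=\delta_1=1,\qquad\rho=\frac1{100},\qquad\eta=\frac1{50}.
\]
The eigenvalue gap is $1>2\gamma$. The printed loops use only $\tau=1$ and make no rotation. They leave the off-diagonal entry $1/2>3n\eta$, contrary to \eqref{CZbounds}.

The proof in \cite{CZ} counts $K(\delta)+1$ thresholds and uses the exit bound $\eta$, as Definition \ref{loopdef} does. The two versions of the algorithm coincide when $\eta/\delta$ and $\eta/\delta_1$ are integer powers of $\rho$, which is the case in the experiments of \cite{CZ}.

\section{Final Remarks}\label{final}

Under Assumption \ref{sep}, the termination theorem for the three-step Jacobi method follows from the classical rotation count, one inequality for a sweep, and Weyl's inequality (Theorem \ref{term}). When the distinct eigenvalues of the standard part differ by more than $2\gamma$, the minimax principle turns these estimates into error bounds for all eigenvalues (Theorem \ref{accuracy}).

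For fixed $\hat Q$ and $S\ge1$, Lemma \ref{weyl} and \eqref{const} give $\theta=O(\eta)$ as $\eta\to0$. Every computed eigenvalue then has error $O(\eta)$ in both parts. This includes eigenvalues with equal standard parts and different dual parts, for which the method was designed. If all eigenvalues of $A$ are simple, the dual parts have error $O(\eta^2)$.

\end{document}
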